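\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Fair}{\mathrm{Fair}}

\begin{document}

\title{The Price of the Wrong Order in Parametric Worst-Case Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonchi\c{s} and Istrate measure the worst-case fairness of a cooperative game by the largest R\'enyi divergence of order $\lambda$ between a core allocation and a baseline. For induced subgraph games and the uniform baseline, their ReverseGreedy algorithm finds one allocation whose additive error is at most $g(\lambda)=\frac{\log_2\lambda}{\lambda-1}$ at every order. We determine exactly what happens to this error curve when it is pushed down to zero at one order. In every convex game, and for every positive baseline, an allocation that is optimal at order $\mu$ has error at most $|g(\lambda)-g(\mu)|$ at order $\lambda$. This is best possible for every pair of orders. The extremal examples are bipartite induced subgraph games for the uniform baseline, and general convex games for the Shapley and Dutta--Ray baselines.

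For induced subgraph games with the uniform baseline we give two further lower bounds. No rule returning a single allocation can replace $g$ by $\theta g$ with $\theta<1$, whatever its running time. Exact optimality on an interval of orders may require exponentially many allocations.
\end{abstract}

\section{Introduction}

Measuring inequality requires choosing an index. The usual indices come in families, with a parameter that decides how much attention is paid to the very rich and how much to the very poor. There is seldom a compelling reason to prefer one value of the parameter, so one would like to know how much a conclusion depends on it.

The question arises in the worst-case approach to fairness of Bonchi\c{s} and Istrate \cite{BI12}. They look for the core allocation that is farthest from a baseline, such as equal division or the Shapley value, in R\'enyi divergence of order $\lambda>0$. Their ReverseGreedy algorithm never looks at $\lambda$. Yet on induced subgraph games with the uniform baseline its output is within
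\begin{equation}\label{eq:g}
g(\lambda)=\frac{\log_2\lambda}{\lambda-1},\qquad g(1)=\log_2 e,
\end{equation}
of the optimum at every order. For general convex games their bounds, and those of the sequel \cite{BI14}, involve additional constants that depend on the game. For other baselines they lose a term that measures the nonuniformity of the baseline.

The known limits to such guarantees are computational and concern one order at a time. For set cover, the greedy error $g(\lambda)$ cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Cardinal, Fiorini and Joret \cite{CFJ08a} proved this for $\lambda=1$, and Cardinal and Dumeunier \cite{CD08} for $\lambda>1$. For graphs, error $1$ is achievable at $\lambda=1$ \cite{CFJ08b}. These results do not say what an improvement at one order costs at the others.

We answer this question for the largest possible improvement, namely error zero at some order $\mu$. In convex games the error at order $\lambda$ is then at most
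\[
|g(\lambda)-g(\mu)|,
\]
and we construct games on which it comes arbitrarily close to this value. The bound involves neither the number of players nor the baseline. So the function $g$, which first appeared in the analysis of one algorithm, measures the distance between the optimization problems themselves. The curve of \cite{BI12} is the limiting case $\mu\to\infty$.

We know of no earlier bound of this kind between optimal allocations of two finite orders. The nearest line of work is the simultaneous approximation of norms \cite{GGKT08,GMS23}. There, in general, $O(\epsilon^{-1}\log n)$ solutions suffice to approximate all $L_p$ norms in dimension $n$. In our setting $O(\epsilon^{-1})$ allocations suffice for all $\lambda\ge1$.

We proceed as follows. Section 2 collects the facts we need about convex games and power means. Section 3 defines the price of using the wrong order and shows that it is unbounded without convexity. Section 4 contains the upper bound, the matching examples, and a version of the upper bound for approximation algorithms. In Section 5 we specialize to induced subgraph games and prove two more lower bounds.

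\section{Preliminaries}

We write $\log$ for $\log_2$ and $s^+$ for $\max(s,0)$. For a vector $x$ and a set $A$ we put $x(A)=\sum_{i\in A}x_i$. The vector $x^A$ agrees with $x$ on $A$ and is zero elsewhere.

\begin{definition}
A \emph{game} $\Gamma=(N,v)$ is a function $v:2^N\to\mathbb{Z}_{\ge0}$ with $v(\emptyset)=0$ and $v(N)>0$. It is \emph{convex} if $v$ is supermodular. Its \emph{core} consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. A \emph{cover} is an integer point of the core. A \emph{subgame} is the restriction of $v$ to the subsets of a set $B$ with $v(B)>0$.
\end{definition}

Put $f(S)=v(N)-v(N\setminus S)$. Given $x(N)=v(N)$, the core inequalities are equivalent to $x(S)\le f(S)$ for all $S$. In a convex game $f$ is submodular.

Suppose the players are removed from $N$ one at a time, and each is paid the drop in $v$ that its removal causes. The result is called a \emph{marginal vector}. The vertices of the core of a convex game are exactly its marginal vectors \cite{Sha71}.

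The next lemma is a form of the augmentation property of polymatroids \cite{Edm70}.

\begin{lemma}\label{lem:exchange}
Let $x,y$ lie in the core of a convex game and let $A\subseteq N$. There is a vector $w$ with $0\le w\le y$ such that $x^A+w$ lies in the core. In particular $w(N)=x(N\setminus A)$.
\end{lemma}

\begin{definition}
For $\lambda,r>0$ let
\[
\psi_\lambda(r)=\frac{r^{\lambda-1}-1}{\lambda-1}\quad(\lambda\ne1),\qquad \psi_1(r)=\ln r,\qquad \phi_\lambda(r)=r\,\psi_\lambda(r),
\]
and let $\phi_\lambda(0)=0$. The \emph{mean of order $\lambda$} of a positive random variable $X$ is $M_\lambda(X)=\psi_\lambda^{-1}(\E\,\psi_\lambda(X))$.
\end{definition}

Thus $M_\lambda$ is the power mean with exponent $\lambda-1$. It is homogeneous, and multiplicative on independent factors. The function $\psi_\lambda$ is strictly increasing. The function $\phi_\lambda$ is continuous and strictly convex on $[0,\infty)$, as $\phi_\lambda''(r)=\lambda r^{\lambda-2}$.

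The function $g$ decreases strictly from $\infty$ to $0$. Let $c_\lambda=2^{g(\lambda)}$, and let $T$ be uniform on $(0,1)$. Direct computation shows that $c_\lambda$ plays two roles:
\begin{equation}\label{eq:tworoles}
\phi_\lambda'(r)=\psi_\lambda(c_\lambda r),\qquad\qquad M_\lambda(T)=1/c_\lambda .
\end{equation}

We also use a standard property of the increasing concave and increasing convex orders \cite{SS07}.

\begin{lemma}\label{lem:orders}
Let $P,Q$ be bounded positive random variables whose images under $\psi_\lambda$ and $\psi_\mu$ are integrable.
\begin{enumerate}
\item If $\lambda\le\mu$ and $\E(t-\psi_\mu(P))^+\le\E(t-\psi_\mu(Q))^+$ for all real $t$, then $M_\lambda(P)\ge M_\lambda(Q)$.
\item If $\lambda\ge\mu$ and $\E(\psi_\mu(P)-t)^+\le\E(\psi_\mu(Q)-t)^+$ for all real $t$, then $M_\lambda(P)\le M_\lambda(Q)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the Appendix. Most of our examples belong to the following class.

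\begin{definition}[\cite{DP94}]
In an \emph{induced subgraph (IS) game} the players are the vertices of a loopless graph with nonnegative integer edge weights, and $v(S)$ is the total weight of the edges inside $S$.
\end{definition}

IS games are convex. An orientation of the graph gives a cover, in which every edge pays its weight to its head. Every marginal vector arises in this way.

\section{The price of the wrong order}

A \emph{baseline} is a vector $q$ with positive entries. Three are proposed in \cite{BI12}: the uniform vector $U$, the Shapley value $Sh$, and the egalitarian solution of Dutta and Ray \cite{DR89}. With $x$ and $q$ normalized to sum $1$, the R\'enyi divergence and entropy are
\[
D_\lambda(x\|q)=\frac{1}{\lambda-1}\log\sum_i x_i^\lambda q_i^{1-\lambda},\qquad
H_\lambda(x)=\frac{1}{1-\lambda}\log\sum_i x_i^\lambda ,
\]
extended to $\lambda=1$ by continuity.

\begin{definition}
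The \emph{worst-case fairness} $\Fair_\lambda(\Gamma,q)$ is the maximum of $D_\lambda(x\|q)$ over all covers $x$ \cite{BI12}. The \emph{error} of a cover $x$ at order $\lambda$ is
\[
\err_\lambda(x)=\Fair_\lambda(\Gamma,q)-D_\lambda(x\|q).
\]
We call $x$ \emph{$\mu$-optimal} if $\err_\mu(x)=0$.
\end{definition}

The price of using order $\mu$ in place of $\lambda$ is $\err_\lambda(x)$ for a $\mu$-optimal cover $x$. There may be several such covers. Our upper and lower bounds hold for all of them.

\begin{example}{\em
Take the triangle with edge weights $2,4,6$ from \cite[Example 1]{BI12}, with baseline $Sh=(3,4,5)$. The only $1$-optimal cover is $(4,8,0)$. Comparing the six marginal vectors shows that the only $3$-optimal cover is $(2,0,10)$. Using order $1$ in place of order $3$ costs $\frac12\log\frac{23}{22}\approx0.03$.
}\end{example}

\begin{example}\label{ex:nonconvex}{\em
Without convexity the price is unbounded. Let $m\ge4$ be even, and let $x,y$ be vectors with disjoint supports whose union is $N$. The vector $x$ has $m$ entries equal to $m$. The vector $y$ has one entry $m^2/2$ and $m^2/2$ unit entries. Put $v(S)=\min(x(S),y(S))$ and $q=U$.

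If $x(S)=y(S)$ then $v(S)+v(N\setminus S)=v(N)$, so every core point pays $S$ exactly $v(S)$. Apply this to one player of $x$ together with any $m$ unit players of $y$. All unit players must receive the same amount, and this amount determines the other payoffs. Hence the core is the segment from $x$ to $y$.

Now $H_1(x)=\log m$ and $H_1(y)=\log m+\frac12$, so $x$ is the only $1$-optimal cover. But $H_2(y)\le2$, so $\err_2(x)\ge\log m-2$.
}\end{example}

\subsection{Further comments}\label{sec:comments}

For a nonnegative vector $x$ define
\[
\Phi_\lambda(x)=\sum_i q_i\,\phi_\lambda(x_i/q_i).
\]
If $x(N)=1$, the \emph{ratio variable} of $x$ is $X=x_I/q_I$, where the player $I$ is drawn from the distribution $x$. Then
\begin{equation}\label{eq:DM}
\Phi_\lambda(x)=\E\,\psi_\lambda(X),\qquad D_\lambda(x\|q)=\log M_\lambda(X)+\log q(N).
\end{equation}

So maximizing $D_\lambda$ is the same as maximizing the strictly convex function $\Phi_\lambda$. In a convex game the vertices of the core are integral. Therefore every $\lambda$-optimal cover is a marginal vector and is optimal over the whole core. We may thus rescale $v$ and $q$ freely, and describe examples with rational values.

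Since $\phi_\lambda$ is convex and vanishes at $0$,
\begin{equation}\label{eq:super}
\Phi_\lambda(x+w)\ge\Phi_\lambda(x)+\Phi_\lambda(w)\qquad\text{for }x,w\ge0 .
\end{equation}

For the uniform baseline we always take $q_i=1$. Errors are then differences of entropies, and a vector with $x(N)=b>0$ satisfies
\begin{equation}\label{eq:PhiH}
\Phi_\lambda(x)=b\,\psi_\lambda\big(b\,2^{-H_\lambda(x)}\big).
\end{equation}
In this case $\Phi_\lambda$ increases strictly under an \emph{upward transfer}, that is, a positive payment from one player to another who is at least as rich.

\section{Results}

ReverseGreedy is analyzed through the inequalities that each of its choices satisfies. An optimal cover comes with no such sequence of choices. We use instead that it is at least as good as every hybrid of itself and another cover.

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a convex game, $q$ a baseline and $\mu>0$. Every $\mu$-optimal cover $x$ satisfies
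\[
\err_\lambda(x)\le|g(\lambda)-g(\mu)|\qquad\text{for all }\lambda>0.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $\lambda,\mu,\epsilon>0$ there is a convex game in which, for the baseline $U$, every $\mu$-optimal cover $x$ satisfies
\[
\err_\lambda(x)\ge|g(\lambda)-g(\mu)|-\epsilon .
\]
The game can be chosen of either of the following kinds:
\begin{enumerate}
\item an IS game on a weighted complete bipartite graph;
\item a game whose Shapley value and Dutta--Ray solution both equal $U$.
\end{enumerate}
\end{theorem}

Consider a rule that selects a cover in every convex game and is exact at order $\mu$. By the two theorems its worst-case error curve is precisely $|g(\lambda)-g(\mu)|$, for each of the three baselines of \cite{BI12}. This curve lies below $g$ exactly at the orders where $g(\lambda)>g(\mu)/2$.

\begin{corollary}\label{cor:net}
For every $k\ge1$ there are orders $\mu_1,\dots,\mu_k$ with the following property. Take any convex game, any baseline, and a $\mu_j$-optimal cover $x^{(j)}$ for each $j$. Then
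\[
\min_j\err_\lambda(x^{(j)})\le\frac{\log e}{2k}\qquad\text{for all }\lambda\ge1 .
\]
\end{corollary}

\begin{proof}
For $\lambda\ge1$ we have $0<g(\lambda)\le\log e$. Choose $\mu_j$ with $g(\mu_j)=\frac{2j-1}{2k}\log e$.
\end{proof}

For $k=1$ this gives $\mu_1\approx3.51$ and an error below $0.73$ at all orders $\lambda\ge1$.

Optimal covers are NP-hard to find \cite{BI12}. However, the half of Theorem~\ref{thm:upper} that concerns $\lambda\le\mu$ extends to approximation algorithms. The proof is in the Appendix.

\begin{theorem}\label{thm:alg}
Let $\mathcal C$ be a class of convex games that is closed under subgames and whose values are computable in polynomial time. Let $q=U$, and fix a rational $\mu>0$ and constants $\tau\ge0$, $\epsilon>0$. Suppose a polynomial-time algorithm finds a cover with $\err_\mu\le\tau$ in every game of $\mathcal C$. Then, in time polynomial in the input size and in $v(N)$, one can find a single cover with
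\[
\err_\lambda\le g(\lambda)-g(\mu)+\tau+\epsilon\qquad\text{for all }0<\lambda\le\mu .
\]
\end{theorem}

\begin{observation}
Suppose also that $v(N)$ is polynomially bounded on $\mathcal C$. If no polynomial-time algorithm improves on the error $g(\lambda)$ by a positive constant at some order $\lambda$, then none does so at any larger rational order.
\end{observation}

\subsection{Proof of Theorem \ref{thm:upper}}

Normalize $v(N)=1$, and write $\psi,\phi,\Phi$ for $\psi_\mu,\phi_\mu,\Phi_\mu$. Given a core point $y$ with ratio variable $Y=y_I/q_I$, define
\[
Y^*=c_\mu\,T\,Y,
\]
where $T$ is uniform on $(0,1)$ and independent of $I$. The factor $T$ is a continuous form of the sum $\sum_{k\le y_i}k^{\lambda-1}$ in the greedy analyses of \cite{CD08,BI12}, which goes back to \cite{CFJ08a}. By \eqref{eq:tworoles},
\begin{equation}\label{eq:star}
M_\lambda(Y^*)=\frac{c_\mu}{c_\lambda}\,M_\lambda(Y).
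\end{equation}
The variable $Y^*$ records the value of $\Phi$ on every vector below $y$.

\begin{lemma}\label{lem:event}
If $0\le w\le y$, the event $\mathcal E=\{Ty_I\le w_I\}$ satisfies
\[
\Pr(\mathcal E)=w(N),\qquad \E[\psi(Y^*)\mathbf 1_{\mathcal E}]=\Phi(w).
\]
In particular $\E\,\psi(Y^*)=\Phi(y)$.
\end{lemma}

\begin{proof}
A player with $y_i>0$ contributes $y_i\cdot(w_i/y_i)$ to the probability. By \eqref{eq:tworoles}, its contribution to the expectation is
\[
y_i\int_0^{w_i/y_i}\phi'(s\,y_i/q_i)\,ds=q_i\,\phi(w_i/q_i).
\]
A player with $y_i=0$ has $w_i=0$ and contributes nothing to either side.
\end{proof}

\begin{proposition}\label{prop:dom}
Let $x$ be $\mu$-optimal and let $y$ be any core point, with ratio variables $X$ and $Y$. For every real $t$,
\begin{align}
\E(t-\psi(X))^+&\le\E(t-\psi(Y^*))^+,\label{eq:icv}\\
\E(\psi(Y)-t)^+&\le\E(\psi(X^*)-t)^+.\label{eq:icx}
\end{align}
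\end{proposition}

\begin{proof}
For \eqref{eq:icv} we keep the rich players of $x$ and complete from $y$. Let
\[
B=\{i: x_i=0\text{ or }\psi(x_i/q_i)\le t\},\qquad A=N\setminus B.
\]
Lemma~\ref{lem:exchange} gives $0\le w\le y$ with $x^A+w$ in the core and $w(N)=x(B)$. By the optimality of $x$ and \eqref{eq:super},
\[
\Phi(x^A)+\Phi(x^B)=\Phi(x)\ge\Phi(x^A+w)\ge\Phi(x^A)+\Phi(w).
\]
So $\Phi(x^B)\ge\Phi(w)$. With $\mathcal E$ as in Lemma~\ref{lem:event},
\begin{equation}\label{eq:chain}
\begin{aligned}
\E(t-\psi(X))^+&=t\,x(B)-\Phi(x^B)\le t\,w(N)-\Phi(w)\\
&=\E[(t-\psi(Y^*))\mathbf 1_{\mathcal E}]\le\E(t-\psi(Y^*))^+ .
\end{aligned}
\end{equation}

For \eqref{eq:icx} we keep the rich players of $y$ and complete from $x$. Let
\[
A=\{i:y_i>0\text{ and }\psi(y_i/q_i)>t\}.
\]
Lemma~\ref{lem:exchange} gives $0\le w\le x$ with $y^A+w$ in the core. As before, $\Phi(x)\ge\Phi(y^A)+\Phi(w)$. Apply Lemma~\ref{lem:event} to $w\le x$, and let $\mathcal F$ be the complement of the resulting event. Then
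\[
\Pr(\mathcal F)=1-w(N)=y(A),\qquad \E[\psi(X^*)\mathbf 1_{\mathcal F}]=\Phi(x)-\Phi(w)\ge\Phi(y^A).
\]
Hence
\[
\E(\psi(Y)-t)^+=\Phi(y^A)-t\,y(A)\le\E[(\psi(X^*)-t)\mathbf 1_{\mathcal F}]\le\E(\psi(X^*)-t)^+ .\qedhere
\]
\end{proof}

To finish the proof, let $y$ be $\lambda$-optimal. The variables $X,Y,X^*,Y^*$ meet the integrability conditions of Lemma~\ref{lem:orders}, because $X$ and $Y$ take finitely many positive values and $\psi_\nu(T)$ is integrable for every $\nu>0$.

\medskip\noindent\textbf{Case $\lambda\le\mu$:} By \eqref{eq:icv}, Lemma~\ref{lem:orders} and \eqref{eq:star},
\[
M_\lambda(X)\ge M_\lambda(Y^*)=\frac{c_\mu}{c_\lambda}M_\lambda(Y).
\]
By \eqref{eq:DM} this says that $\err_\lambda(x)\le g(\lambda)-g(\mu)$.

\medskip\noindent\textbf{Case $\lambda\ge\mu$:} Using \eqref{eq:icx} instead,
\[
M_\lambda(Y)\le M_\lambda(X^*)=\frac{c_\mu}{c_\lambda}M_\lambda(X),
\]
that is, $\err_\lambda(x)\le g(\mu)-g(\lambda)$.\qed

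\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Our games offer a choice between a geometric and a uniform distribution of payoffs. This pair is familiar from lower bounds for set cover \cite{Fei98,CFJ08a,CD08}, and the second game below resembles Feige's partition systems. We tune the relative scale of the two distributions so that the preference between them flips near order $\mu$. We then have to identify all $\mu$-optimal covers.

Fix integers $m\ge2$ and $K\ge1$ and a rational $a$ with $1/m<a<1$. Put $p=1-a$. For $l\ge0$ define the distribution
\[
z^l=\Big(a,\ ap,\ \dots,\ ap^{l-1},\ \underbrace{p^l/m,\ \dots,\ p^l/m}_{m}\Big),
\]
and let $z^\infty=(ap^i)_{i\ge0}$. We identify vectors that differ only by zero entries and by the order of their entries.

\medskip\noindent\textbf{The game $\Gamma_1$.} One side of a complete bipartite graph consists of $m$ \emph{columns}. The other side consists of $K$ \emph{large rows}, of weights $a,ap,\dots,ap^{K-1}$, and $2m$ \emph{small rows}, each of weight $p^K/(2m)$. The weight of a row is divided equally among its $m$ edges. The total weight is $1$. Since $a>1/m$, every small row is lighter than every large row.

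\medskip\noindent\textbf{The game $\Gamma_2$.} The players form disjoint groups $P_1,\dots,P_K$ of size $m+1$, and
\[
v(S)=\prod_{k=1}^K\gamma(|S\cap P_k|),\qquad
\gamma(j)=\begin{cases}pj/m,&j\le m,\\ 1,&j=m+1.\end{cases}
\]
The increments of $\gamma$ are $p/m,\dots,p/m,a$, which are positive and nondecreasing. So the marginal contribution of a player to $S$ is nondecreasing in $S$, and $\Gamma_2$ is convex. Its automorphisms act transitively on the players. The Shapley value and the Dutta--Ray solution are efficient and invariant under automorphisms, so both equal $U$.

\begin{lemma}\label{lem:twins}
Let $q=U$, and let $x$ be a $\mu$-optimal cover of a convex game, given by a removal order in which $i$ precedes $j$. Let $B$ be the set of players present just before $i$ is removed. Suppose there are set functions $v_0,v_1$ with
\[
v(S)=v_0(S\setminus\{i,j\})+|S\cap\{i,j\}|\cdot v_1(S\setminus\{i,j\})\qquad\text{for all }S\subseteq B.
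\]
Then $x_i=x_j$.
\end{lemma}

\begin{proof}
Let $x'$ be the marginal vector obtained by moving $j$ to just after $i$. Let $x''$ be the one obtained by moving $i$ to just before $j$. Then $x'_i=x'_j=x_i$ and $x''_i=x''_j=x_j$.

The payoff of a player removed between $i$ and $j$ is an affine function of the number of members of $\{i,j\}$ still present. That number is $0,1,2$ for $x',x,x''$ respectively. The remaining players are unaffected. So $x'_k+x''_k=2x_k$ for all $k\ne i,j$.

Suppose $x_i\ne x_j$. As $x'(N)=x''(N)$, some $k\ne i,j$ has $x'_k\ne x''_k$. Strict convexity then gives $\Phi_\mu(x')+\Phi_\mu(x'')>2\Phi_\mu(x)$, which contradicts optimality.
\end{proof}

\begin{lemma}\label{lem:shape}
The vectors $z^0,\dots,z^K$ are covers of $\Gamma_1$, and the vectors $z^1,\dots,z^K$ are covers of $\Gamma_2$. In each game, every $\mu$-optimal cover is one of the vectors listed.
\end{lemma}

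\begin{proof}
In $\Gamma_1$, removing the $l$ heaviest rows and then all columns gives $z^l$.

Now take a removal order that gives a $\mu$-optimal cover. By Lemma~\ref{lem:twins} all columns receive the same amount $s$, so no row is removed between two columns. Hence the rows in some set $R$ receive their whole weight, and the other rows receive nothing. We make three observations.
\begin{itemize}
\item Every row in $R$ has weight greater than $s$. Otherwise, reorienting one of its edges towards a column would be an upward transfer.
\item No row outside $R$ is heavier than a row in $R$. Otherwise, exchanging the two would amount to upward transfers from the columns to a row.
\item $R$ contains no small row. Otherwise it would contain all large rows, and the remaining amount $p^K$ would be split into payoffs of at most $p^K/(2m)$. These contribute at most $p^K\psi_\mu(p^K/(2m))$ to $\Phi_\mu$, while in $z^K$ the same amount contributes $p^K\psi_\mu(p^K/m)$.
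\end{itemize}
So the cover is $z^{|R|}$.

In $\Gamma_2$, call the first player removed from a group its \emph{leader}. Removing $l\ge1$ leaders and then the rest of one of their groups gives $z^l$.

Now take an order that gives a $\mu$-optimal cover, and let $P$ be the first group to become empty. The players removed up to that moment receive positive amounts, and all later players receive $0$. Since $\gamma$ is linear on $\{0,\dots,m\}$, Lemma~\ref{lem:twins} shows that the nonleaders of any one group receive equal amounts.

In a group other than $P$ the last member receives $0$. So all its nonleaders receive $0$, and they are removed after $P$ is empty. A nonleader of $P$ therefore receives $p^l/m$, where $l$ is the number of leaders removed before it. This $l$ must be the same for all nonleaders of $P$. So the order starts with $l$ leaders and continues with the rest of $P$, and the cover is $z^l$.
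\end{proof}

It remains to compare the vectors $z^l$. Summing a geometric series gives
\begin{equation}\label{eq:mix}
\Phi_\nu(z^l)=(1-p^{\nu l})\,\Phi_\nu(z^\infty)+p^{\nu l}\,\Phi_\nu(z^0)
\end{equation}
for $\nu\ne1$. For $\nu=1$ the same identity follows from the chain rule for entropy. Thus, as $l$ grows, $H_\nu(z^l)$ moves monotonically from $\log m$ to $H_\nu(z^\infty)$, and strictly so if these two values differ.

Set $a=c/m$ for a fixed rational $c>1$, and let $m\to\infty$. For $\nu\ne1$,
\[
\sum_i(z^\infty_i)^\nu=\frac{a^\nu}{1-p^\nu}\sim\frac{a^{\nu-1}}{\nu},\qquad
\sum_i(z^1_i)^\nu=m^{1-\nu}\Big(\frac{c^\nu}{m}+p^\nu\Big)\sim m^{1-\nu}.
\]
Also $H_1(z^\infty)=-\log a-\frac pa\log p$ and $H_1(z^1)=aH_1(z^\infty)+p\log m$. So for every $\nu>0$,
\begin{equation}\label{eq:limits}
H_\nu(z^\infty)-\log m\to g(\nu)-\log c,\qquad H_\nu(z^1)-\log m\to0 .
\end{equation}
There is nothing to prove when $\lambda=\mu$.

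\medskip\noindent\textbf{Case $\lambda<\mu$:} Choose $c$ with $g(\mu)<\log c<g(\mu)+\epsilon$. For large $m$ we have $H_\mu(z^\infty)<\log m$. By Lemma~\ref{lem:shape} and \eqref{eq:mix}, every $\mu$-optimal cover of either game is $z^K$. Its error at order $\lambda$ is at least $H_\lambda(z^K)-H_\lambda(z^1)$. If first $K\to\infty$ and then $m\to\infty$, this tends by \eqref{eq:limits} to
\[
g(\lambda)-\log c>g(\lambda)-g(\mu)-\epsilon .
\]

\noindent\textbf{Case $\lambda>\mu$:} Choose $c>1$ with $g(\mu)-\epsilon<\log c<g(\mu)$. For large $m$ we have $H_\mu(z^\infty)>\log m$. So every $\mu$-optimal cover $x$ is $z^0$ in $\Gamma_1$ and $z^1$ in $\Gamma_2$. Its error at order $\lambda$ is at least $H_\lambda(x)-H_\lambda(z^K)$. In the same limit this tends to
\[
\log c-g(\lambda)>g(\mu)-g(\lambda)-\epsilon .
\]
In both cases, multiplying $v$ by a common denominator completes the proof.\qed

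\section{The price of the wrong order in Induced Subgraph Games}

In this section the baseline is $U$. Theorem~\ref{thm:lower} settles what happens in IS games when the bound $\err_\lambda\le g(\lambda)$ of \cite[Corollary 2]{BI12} is lowered to zero at one order. One might instead try to lower the whole curve by a constant factor. Or one might try to be exact at all orders with a short list of covers. Neither is possible.

\begin{theorem}\label{thm:is}
For IS games with the uniform baseline the following hold.
\begin{enumerate}
\item For every $\theta<1$ there is a game on a weighted bipartite graph in which every cover $x$ has $\err_\lambda(x)>\theta g(\lambda)$ for some $\lambda>1$.
\item For every nonempty open interval of orders and every $n\ge1$, there is a game with $6n+7$ players, and there are $2^n$ orders in the interval, such that no cover is optimal at two of these orders.
\end{enumerate}
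\end{theorem}

The second part shows that Theorem~\ref{thm:upper} is not explained by the optimal cover changing only rarely.

The obstruction in the first part occurs at large orders. At small orders the whole curve can be lowered efficiently, as the following application of Theorem~\ref{thm:alg} illustrates.

\begin{corollary}
For IS games on unweighted graphs with the uniform baseline, a randomized polynomial-time algorithm finds, with high probability, one cover with $\err_\lambda\le g(\lambda)-0.8$ for all $0<\lambda\le2$.
\end{corollary}

\begin{proof}
Describe an orientation by one Boolean variable per edge. Then $\sum_i x_i^2$ equals the number of edges plus twice the number of pairs of edges with a common head. Having a given common head is a conjunction of two literals, so maximizing the number of such pairs is an instance of MAX 2-AND.

That problem has a randomized polynomial-time $0.874$-approximation \cite{LLZ02,BHPZ23}. By repetition we obtain $\err_2\le0.195$ with exponentially small failure probability, since $\log(1/0.874)<0.195$. Use this as the subroutine in Theorem~\ref{thm:alg}, with $\mu=2$, $g(2)=1$ and $\epsilon=0.005$.
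\end{proof}

At $\lambda=1$ this error is below $0.643$, compared with the $1$ bit of \cite{CFJ08b}. We make no claim that the constant is optimal.

\subsection{Proof of Theorem \ref{thm:is}.1}

Take the game $\Gamma_1$ of Section~\ref{sec:lower} with $K=1$ and $a=(1+m^{-2})/m$. Suppose a cover $x$ has $\err_\nu(x)\le\theta g(\nu)$ for all $\nu>1$.

As $\nu\to\infty$ we have $g(\nu)\to0$, while
\[
\err_\nu(x)\ge H_\nu(x)-H_\nu(z^1)\to\log\frac{a}{\max_i x_i}.
\]
So some player receives at least $a$. A column is incident to total weight $1/m<a$, and a small row to even less. Hence that player is the large row, and it receives its whole weight.

The inequalities $x(S)\le f(S)$, for pairs $S$ containing the large row, show that every other player receives at most $p/m$. Together they receive $p$. For $\lambda>1$ this gives
\[
\sum_i x_i^\lambda\le a^\lambda+p^\lambda m^{1-\lambda}.
\]
Take $\lambda=m\ln m$. Then $a^\lambda\le m^{-\lambda}e^{(\ln m)/m}\le2m^{-\lambda}$ and $p^\lambda\le e^{-a\lambda}\le1/m$. So the sum is at most $3m^{-\lambda}$. For the cover $z^0$ the corresponding sum is $m^{1-\lambda}$. Therefore
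\[
\err_\lambda(x)\ge\frac{\log(m/3)}{\lambda-1}=\frac{\log(m/3)}{\log(m\ln m)}\,g(\lambda).
\]
For large $m$ this exceeds $\theta g(\lambda)$, a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:is}.2}

We create $2^n$ tied optima and then perturb them so that they lie on a parabola. Exponentially many breakpoints are known for other parametric $0$--$1$ problems \cite{Car83}.

For $0\le i<n$ take an edge $s_it_i$ of weight $2$, and attach two pendant edges of weight $1$ to each of its ends. Add a star with center $o$ and three edges of weight $1$, and a star with center $o'$ and two edges of weight $1$. This graph has $6n+7$ vertices.

At any order, an optimal orientation directs every pendant edge away from its leaf. Otherwise, redirecting all pendant edges at the vertex concerned would merge at least two positive payoffs, which increases $\Phi_\lambda$. The edges $s_it_i$ may be oriented arbitrarily. Put $\beta_i=1$ if $s_i$ is the head, and $\beta_i=0$ otherwise. The payoffs of $(s_i,t_i)$ are $(4,2)$ when $\beta_i=1$ and $(2,4)$ when $\beta_i=0$. The payoffs of $o$ and $o'$ are $3$ and $2$.

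Let $\Delta_\lambda=\phi_\lambda'(4)-\phi_\lambda'(2)>0$ and
\[
r(\lambda)=\frac{\phi_\lambda'(4)-\phi_\lambda'(3)}{\Delta_\lambda}\in(0,1).
\]
The function $r$ is continuous and strictly increasing, because
\[
\frac{r(\lambda)}{1-r(\lambda)}=\frac{\int_3^4(u/3)^{\lambda-2}\,du}{\int_2^3(u/3)^{\lambda-2}\,du}
\]
has an increasing numerator and a decreasing denominator. So there are rationals $r_0,\delta>0$ and orders $\lambda_k$ in the given interval with $r(\lambda_k)=r_0+k\delta$ for $0\le k<2^n$.

Now add the following light edges, where $\eta>0$ is a small rational. The last column gives the value of $\phi_\lambda'$ at the larger of the unperturbed payoffs of the two ends.
\[
\begin{array}{c|c|c}
\text{edge}&\text{weight}&\text{value of }\phi_\lambda'\\ \hline
s_io&\eta\,2^i&\phi_\lambda'(3)+r(\lambda)\Delta_\lambda\beta_i\\
t_io'&\eta\,(r_02^i+\delta4^i/2)&\phi_\lambda'(4)-\Delta_\lambda\beta_i\\
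t_it_j\ (i<j)&\eta\,\delta2^{i+j}&\phi_\lambda'(4)-\Delta_\lambda\beta_i\beta_j
\end{array}
\]
We consider only finitely many orientations and orders. So for small $\eta$, by continuity, every $\lambda_k$-optimal orientation restricts to one of the $2^n$ optima of the unperturbed graph.

Put $L=\sum_i2^i\beta_i$. For fixed $\beta$, the best orientation of the light edges gives
\[
\Phi_\lambda=C+\eta\,\Delta_\lambda\Big[(r(\lambda)-r_0)L-\frac\delta2L^2\Big]+O(\eta^2),
\]
where $C$ does not depend on $\beta$. At $\lambda=\lambda_k$ the bracket equals $\frac\delta2\big(k^2-(L-k)^2\big)$. So for small $\eta$ every $\lambda_k$-optimal cover has $L=k$. The cover determines $\beta$ through the payoffs of the $s_i$, so no cover is optimal at two of these orders. Finally, scale the weights to integers.\qed

\section*{Conclusions}

In convex games, the worst-case price of using order $\mu$ in place of order $\lambda$ is exactly the difference between the two ReverseGreedy constants. This holds for the uniform, Shapley and Dutta--Ray baselines alike, and Example~\ref{ex:nonconvex} shows that convexity cannot be dropped. Several questions remain.
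\begin{itemize}
\item What is the price for IS games with the Shapley baseline? Theorem~\ref{thm:upper} applies, but our matching example for that baseline is not an IS game.
\item Which pairs of errors at two given orders can always be achieved by one cover? Our results decide this when one of the two errors is zero.
\item Does Theorem~\ref{thm:alg} have a counterpart for $\lambda>\mu$? Can its running time be made polynomial in $\log v(N)$?
\item Is the rate $1/k$ in Corollary~\ref{cor:net} optimal if the $k$ covers may be chosen freely for each game?
\end{itemize}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:exchange}}

Consider the vectors $w$ with $0\le w\le y$ for which $z=x^A+w$ satisfies $z(S)\le f(S)$ for all $S$. The zero vector is one of them. Choose one that maximizes $w(N)$.

Call $S$ \emph{tight} if $z(S)=f(S)$. The empty set is tight. If $S$ and $S'$ are tight, then
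\[
z(S\cup S')\ge f(S)+f(S')-f(S\cap S')\ge f(S\cup S'),
\]
so their union is tight. Let $Z$ be the union of all tight sets. For $i\notin Z$ we have $w_i=y_i$, since otherwise $w_i$ could be increased. Hence
\[
z(N)\ge f(Z)+y(N\setminus Z)\ge y(N)=f(N),
\]
and $z$ lies in the core.\qed

\subsection*{Proof of Lemma \ref{lem:orders}}

Let $J$ be the range of $\psi_\mu$, an open interval, and let $h=\psi_\lambda\circ\psi_\mu^{-1}$ on $J$. Then $h'(\psi_\mu(r))=r^{\lambda-\mu}$. So $h$ is increasing; it is concave if $\lambda\le\mu$ and convex if $\lambda\ge\mu$. Choose $b\in J$ larger than all values of $\psi_\mu(P)$ and $\psi_\mu(Q)$.

\medskip\noindent\textbf{Case $\lambda\le\mu$:} For $s\in J$ with $s\le b$, Taylor's formula gives
\[
h(s)=h(b)-h'(b)(b-s)^+-\int_{\inf J}^{b}|h''(t)|\,(t-s)^+\,dt .
\]
Take expectations, using Tonelli's theorem. The hypothesis yields $\E\,\psi_\lambda(P)\ge\E\,\psi_\lambda(Q)$.

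\medskip\noindent\textbf{Case $\lambda\ge\mu$:} For $d,s\in J$ with $d,s\le b$,
\[
h(\max(s,d))=h(d)+h'(d)(s-d)^++\int_d^b h''(t)\,(s-t)^+\,dt .
\]
Take expectations and apply the hypothesis. Then let $d$ decrease to $\inf J$. Monotone convergence yields $\E\,\psi_\lambda(P)\le\E\,\psi_\lambda(Q)$.\qed

\subsection*{Proof of Theorem \ref{thm:alg}}

The proof of \eqref{eq:icv} used optimality only on the sets of poorest players. We use local search to enforce approximate optimality on all these sets at once.

Let $n=|N|$ and $V=v(N)$, and let $\mathcal A$ be the given algorithm. Start from any marginal vector $x$, and repeat the following until $x$ no longer changes.
\begin{enumerate}
\item Compute the marginal vector $x'$ obtained by removing the players in nonincreasing order of $x_i$. If $x'\ne x$, replace $x$ by $x'$ and begin a new round.
\item Otherwise consider the at most $n$ sets $B=\{i:x_i\le s\}$ with $x(B)>0$. Each is a final segment of the removal order, so $x(B)=v(B)$. Run $\mathcal A$ on the subgame on $B$ to obtain a cover $u$, and estimate $H_\mu(x^B)-H_\mu(u)$ to within $\epsilon/4$. If the estimate exceeds $3\epsilon/4$, replace $x$ on $B$ by $u$ and begin a new round.
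\end{enumerate}
Step 2 produces a cover. Indeed, for every $S$ we have $x(S\setminus B)=x(S\cup B)-v(B)$, and so
\[
u(S\cap B)+x(S\setminus B)\ge v(S\cap B)+v(S\cup B)-v(B)\ge v(S).
\]

\medskip\noindent\textbf{Running time.} We use $\Phi_\mu(x)=\sum_i\phi_\mu(x_i)$, with the unnormalized integer payoffs, as a potential. It lies between $0$ and $\phi_\mu(V)$, which is polynomial in $V$.

In Step 1 every initial segment $S$ of the order has $x'(S)=f(S)\ge x(S)$, and one of these inequalities is strict. So $x'$ majorizes $x$ and is not a rearrangement of it. By Muirhead's lemma on integer vectors \cite{MOA11}, a rearrangement of $x'$ is reached from $x$ by one or more upward transfers of one unit. Such a transfer from a player with payoff $j$, where $1\le j<V$, raises the potential by at least
\[
\phi_\mu(j+1)-2\phi_\mu(j)+\phi_\mu(j-1)\ge\tfrac12\min_{[j,j+1]}\phi_\mu''\ge\frac{\mu}{2V^2}.
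\]

In Step 2 the entropy on $B$ drops by at least $\epsilon/2$. In \eqref{eq:PhiH} we have $b=v(B)\ge1$. The argument of $\psi_\mu$ stays in $[1/n,V]$ and grows by a factor of at least $2^{\epsilon/2}$. On that interval $r\psi_\mu'(r)=r^{\mu-1}\ge\min(n^{-\mu},V^{-1})$. So the potential rises by at least $\frac{\epsilon\ln2}{2}\min(n^{-\mu},V^{-1})$.

The number of rounds is therefore polynomial in $n$ and $V$.

\medskip\noindent\textbf{Error.} Let $x$ be the final cover and put $\kappa=2^{\tau+\epsilon}$. On each set $B$ of Step 2, the restriction of $x$ has error at most $\tau+\epsilon$ at order $\mu$ in the subgame.

Normalize $v(N)=1$, let $y$ be any core point, and let $X,Y$ be the ratio variables. We claim that
\begin{equation}\label{eq:approx}
\E(t-\psi_\mu(\kappa X))^+\le\E(t-\psi_\mu(Y^*))^+\qquad\text{for all real }t .
\end{equation}
Let $B=\{i:x_i=0\text{ or }\psi_\mu(\kappa x_i)\le t\}$, $A=N\setminus B$ and $b=x(B)$. If $b=0$, the left side of \eqref{eq:approx} is zero. Otherwise $B$ is one of the sets of Step 2.

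Take $w\le y$ from Lemma~\ref{lem:exchange}. Since $x(A)=f(A)$, the vector $w$ vanishes on $A$, and hence it lies in the core of the subgame on $B$. So $H_\mu(x^B)\le H_\mu(w)+\tau+\epsilon$. By \eqref{eq:PhiH},
\[
\sum_{i\in B,\ x_i>0}x_i\,\psi_\mu(\kappa x_i)=b\,\psi_\mu\big(\kappa b\,2^{-H_\mu(x^B)}\big)\ge b\,\psi_\mu\big(b\,2^{-H_\mu(w)}\big)=\Phi_\mu(w).
\]
Thus the left side of \eqref{eq:approx} is at most $t\,w(N)-\Phi_\mu(w)$, and the claim follows as in \eqref{eq:chain}.

For $\lambda\le\mu$, Lemma~\ref{lem:orders} and \eqref{eq:star} now give $\kappa M_\lambda(X)\ge(c_\mu/c_\lambda)M_\lambda(Y)$. Taking $y$ to be $\lambda$-optimal, we obtain $\err_\lambda(x)\le g(\lambda)-g(\mu)+\tau+\epsilon$.\qed

\end{document}
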